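# A Sauer Lemma for Priors: Tight Bounds on Entropy and Cumulative Mistakes from a Distribution-Free $k/m$ Learning Curve

Claude

*Autonomous unpublished manuscript*

## Abstract

When the target concept is drawn from a known prior on a class of VC dimension $d$, the Bayes algorithm has two guarantees. Its learning curve is at most $d/m$ under every instance distribution, and it makes $O(d\log m)$ expected mistakes on every fixed sequence of $m$ instances. We ask how much of the second guarantee follows from the first alone, for an arbitrary prior and noise-free labels.

Consider the priors whose learning curve is at most $k/m$ for all $m$ and all instance distributions, where $k\ge1$. We show that the largest entropy of $m$ labels under such a prior is $(1+o(1))\frac k2\ln\frac mk\log_2\frac mk$ as $m/k\to\infty$. The largest expected number of mistakes of the Bayes or Gibbs algorithm on a fixed sequence is asymptotically half of this. One such prior forces order $\log^2m$ mistakes on one infinite sequence for all large $m$. In the opposite direction, we give a prior whose entropy is logarithmic on every sequence but whose learning curve is not $O(1/m)$.

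## 1 Introduction

Suppose that a $\{0,1\}$-valued target concept $f$ on an instance space $X$ is drawn from a known prior $\mathcal P$. A learner meets instances $x_1,x_2,\ldots$ one at a time, guesses each label $f(x_i)$, and is then shown it. The best strategy is the Bayes algorithm, which guesses the label with the larger posterior probability. It needs no knowledge of how the instances are produced, so we can ask it for two kinds of guarantee:

- A bound on the probability of a mistake at trial $m$, valid whenever the instances are drawn independently from some distribution. This is a *distribution-free learning curve*.
- A bound on the expected number of mistakes in $m$ trials, valid for every sequence of instances fixed before the target is drawn.

Haussler, Kearns and Schapire [10] obtained both guarantees for priors on a class of VC dimension $d$. The learning curve is at most $d/m$, by comparison with the one-inclusion graph algorithm [11]. The expected number of mistakes is at most half the entropy of the labels, which is at most $(1+o(1))d\log(m/d)$ by Sauer's lemma [15, 16]. They extended the logarithmic bound to mixtures of VC classes with finite "effective VC dimension."

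These are average-case conclusions, but they rest on a worst-case assumption about the concepts that the prior can produce. The first conclusion suggests an average-case substitute. Define the *dimension of a prior* to be the least $k$ for which its distribution-free learning curve is at most $k/m$. Maximizing over the priors on a class recovers the VC dimension up to a constant factor. Does this dimension have a Sauer lemma? In particular, must a prior of finite dimension be learnable with $O(\log m)$ mistakes on every sequence?

Two examples show where a logarithm can come from. With thresholds on $m$ points, mistakes occur at about $\log m$ different scales of sample size, and each accounts for a constant amount of information. With singletons on $m$ points, there is about one mistake, and it carries $\log m$ bits. Sauer's lemma says that in a VC class the two effects cannot multiply. We show that for a prior they can, and we find the exact leading constant. We also show that a suitable order of the instances converts essentially every bit of this entropy into half a mistake.

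Squared logarithms occur in other extensions of Sauer's lemma, for real-valued classes [2] and for partial concept classes [3]. For partial classes, Alon, Hanneke, Moran and Waknine [4] recently gave covering bounds that are optimal up to a constant in the exponent. Those lower bounds concern the cost of filling in undefined labels, whereas our concepts are total and every label counts in the learning curve. Moreover, partial classes of dimension $d$ still admit $O(d\log m)$ mistakes on a known sequence [3], as total classes do (see [5, 9] for this model). Qualitative learnability on average over a prior was studied by Campi and Vidyasagar [6]. We know of no earlier treatment of the quantitative question above.

Our upper bound is a short consequence of the inequalities in [10]. The main work is the matching construction, which borrows several ideas. A target is a union of sparse codewords, as in superimposed codes [13]. Different parts of it become decodable at different sample sizes, as in superposition coding [8] and priority encoding [1]. The codewords have geometrically decreasing densities and are decoded in turn, much as in [12]. Sparse random labels attached to a tree were used by Chase, Hanneke, Moran and Shafer [7] to make every fixed sequence easy. We use them to make every instance distribution easy while one fixed sequence remains hard.

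## 2 Summary of results

Section 3 fixes notation and states the facts we take from [10]. In Section 4 we show that a prior of dimension at most $k$, where $k\ge1$, gives any $m$ labels entropy at most $(1+o(1))\frac k2\ln\frac mk\log\frac mk$ as $m/k\to\infty$. The Bayes and Gibbs algorithms make at most half this many expected mistakes.

Section 5 introduces the finite priors from which our examples are built. In Section 6 we use them to show that both bounds are attained, including their leading constants. The prior there depends on $m$.

In Section 7 we combine infinitely many of these priors into one. It has finite dimension and forces order $\log^2m$ mistakes for all large $m$. For any prescribed $\epsilon>0$, it can be made to come within a factor $1-\epsilon$ of the upper bound for infinitely many $m$.

Section 8 treats the converse question. By [10], entropy at most $(1+o(1))\log m$ on every sequence gives a learning curve of at most $(1+o(1))(\log m)/2m$. We exhibit a prior and an instance distribution that attain this infinitely often.

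Section 9 lists some remaining questions, and the appendix constructs the finite priors.

## 3 Notational conventions

We write $\log$ for the logarithm to base 2 and $h$ for the binary entropy function. The target is always drawn from the prior that the learner uses, independently of the instances. Our examples have countable instance spaces, and our upper bound uses only finitely supported instance distributions, so measurability presents no difficulty.

The Gibbs algorithm predicts with a concept drawn from the posterior. For a sequence $\mathbf x=x_1,x_2,\ldots$, let $B_m(\mathbf x)$ and $G_m(\mathbf x)$ be the expected numbers of mistakes of the Bayes and Gibbs algorithms in the first $m$ trials. Let $H_m(\mathbf x)$ be the entropy of $(f(x_1),\ldots,f(x_m))$. Let $b_m(\mathcal D)$ be the probability that the Bayes algorithm errs at trial $m$ when the instances are drawn independently from $\mathcal D$. We define
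$$\dim(\mathcal P)=\sup_{\mathcal D}\ \sup_{m\ge1}\ m\,b_m(\mathcal D).$$

We use the following facts from [10, Equations (9), (13), (14) and (21)]. If $\beta_i$ is the Bayes mistake probability at trial $i$ of a fixed sequence $\mathbf x$, then
$$H_i(\mathbf x)-H_{i-1}(\mathbf x)\le h(\beta_i). \tag{1}$$
For every $\mathbf x$ and every $\mathcal D$,
$$B_m(\mathbf x)\le G_m(\mathbf x)\le \tfrac12H_m(\mathbf x), \tag{2}$$
$$b_m(\mathcal D)\le\frac1{2m}\sup_{\mathbf x}H_m(\mathbf x). \tag{3}$$
Finally, every prior on a class of VC dimension $d$ has $\dim(\mathcal P)\le d$.

Conversely, choose a prior that labels $d$ shattered points uniformly at random, and let $\mathcal D$ be uniform on these points. Taking $m=d$ gives $\dim(\mathcal P)\ge d/(2e)$. Thus the largest dimension of a prior on a class is within a constant factor of its VC dimension.

To bound mistakes from below, we will often give the learner side information about the target. This is legitimate because the learner could ignore it.

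## 4 Bounding the partition entropy by the learning curve

The entropy of a set of labels does not depend on their order. We may therefore evaluate it by presenting the instances at random, where the learning curve applies.

**Theorem 1** *Let $k\ge1$, $\dim(\mathcal P)\le k$ and $\alpha=m/k\ge3$. Then for every $\mathbf x$,*
$$2B_m(\mathbf x)\le2G_m(\mathbf x)\le H_m(\mathbf x)\le 3k+\frac k2\,\ln(2e\alpha\ln\alpha)\,\log(2e\alpha\ln\alpha). \tag{4}$$
*The right side is $(1+o(1))\frac k2\ln\frac mk\log\frac mk$, where $o(1)$ depends only on $m/k$ and tends to zero as $m/k\to\infty$.*

**Proof:** Let $\mathcal D$ be uniform on the set $\{x_1,\ldots,x_m\}$, and draw $M=\lceil m\ln\alpha\rceil$ instances from it. The expected number of points never drawn is at most $me^{-M/m}\le k$, and each contributes at most one bit of entropy. By Equation (1) and the concavity of $h$,
$$H_m(\mathbf x)\le k+\sum_{i=1}^M h(b_i(\mathcal D))\le k+\int_0^M h\big(\min(\tfrac12,\tfrac kt)\big)\,dt .$$
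Since $h(p)\le p\log(e/p)$, the integral is at most
$$2k+\int_{2k}^M\frac kt\log\frac{et}k\,dt\le 2k+\frac k2\ln\frac{eM}k\log\frac{eM}k .$$
Now use $M/k\le2\alpha\ln\alpha$ and Equation (2). ∎

As a bound on mistakes, this argument looks wasteful. Equation (1) is tight at small error rates when the informative labels are great surprises. Equation (2) is tight when the informative labels are fair coins. However, we applied the two equations to different orders of the instances, and we will see that neither step can be improved.

## 5 Bounding the dimension by leave-one-out errors

To bound $\dim(\mathcal P)$ we must control all instance distributions at once. The standard leave-one-out argument (see [11]) reduces this to a problem about finite sets.

A *rule* for a finite set $S\subseteq X$ guesses the label of each $x\in S$ from the labels of $S\setminus\{x\}$. It is *cautious* if it guesses 0 whenever none of those labels is 1. Let $\Lambda(S)$ be the least expected number of wrong guesses made by a cautious rule when $f$ is drawn from $\mathcal P$. In particular, $\Lambda(\{x\})=\Pr[f(x)=1]$.

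**Lemma 1** *If $\Lambda(S)\le k$ for every finite $S$, then $\dim(\mathcal P)\le k$.*

**Proof:** Given $x_1,\ldots,x_m$, predict each label from the other $m-1$ examples as follows. If the instance is repeated, copy its label. Otherwise use the best cautious rule for the set of instances. The expected total number of errors is at most $k$. For independent, identically distributed instances, all $m$ positions have the same error probability. The last position therefore has error probability at most $k/m$, and the Bayes algorithm does at least as well. ∎

We *dilute* a prior by a factor $\rho\in(0,1]$ by drawing from it with probability $\rho$ and using the zero concept otherwise. A cautious rule makes no errors on the zero concept, so dilution multiplies an upper bound on $\Lambda$ by $\rho$. It also preserves at least a fraction $\rho$ of $B_m(\mathbf x)$, since we may tell the learner which case occurred.

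The following lemma, proved in the appendix, supplies our building blocks. For an integer $a\ge10$, put
$$K=(a+2)a^2,\qquad K'=(a-3)(a^2-20).$$
Note that $K'/K\to1$ as $a\to\infty$.

**Lemma 2** *For every $a\ge10$ and every sufficiently large $n$, there are a set $W$ of at most $n\log^3n$ instances, a subset $Y\subseteq W$ of size $n$, and a prior on concepts over $W$ such that:*

1. *$\Lambda(S)\le K$ for every $S\subseteq W$;*
2. *$\Lambda(S)\le3/n$ whenever $|S\cap Y|\ge n/a$;*
3. *$\Pr[f(x)=1]\le n^{-1/(2a)}$ for every $x\in W$;*
4. *on some ordering of $W$, the Bayes algorithm makes at least $\frac14K'\ln n\log n$ expected mistakes.*

The idea is as follows. The target is a union of about $a\ln n$ sparse sets, whose densities decrease geometrically. A set of density $q$ is chosen from a random list of about $q^{-a^2}$ candidates, so $a^2$ positive examples identify it. In any set $S$, the denser sets are identified, and the sparser ones contribute a geometric series of errors. This keeps $\Lambda$ bounded, although the entropy is of order $\log^2n$.

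To force mistakes, we arrange the instances in phases, each depending on one new bit of the target's description. Every phase also contains all the earlier, denser sets. This prevents an instance distribution from making many levels of density hard at the same time.

## 6 The entropy and mistake bounds are both tight

**Theorem 2** *For every $\epsilon>0$ there is an $\alpha_0$ with the following property. For every real $k\ge1$ and integer $m\ge\alpha_0k$, there are a prior $\mathcal P$ with $\dim(\mathcal P)\le k$ and a sequence $\mathbf x$ such that*
$$\tfrac12H_m(\mathbf x)\ge G_m(\mathbf x)\ge B_m(\mathbf x)\ge(1-\epsilon)\,\frac k4\ln\frac mk\log\frac mk . \tag{5}$$

**Proof:** Choose $a$ with $K'/K\ge1-\epsilon/2$. Put $\alpha=m/k$, $s=\lceil k\rceil$ and $n=\lfloor\alpha/(2\log^3\alpha)\rfloor$. Take $s$ independent copies of the prior of Lemma 2 on disjoint sets, each diluted by $k/(sK)$. They use at most $2kn\log^3n\le m$ instances. Add instances that are always labeled 0 to make exactly $m$.

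Applying a cautious rule within each copy gives $\Lambda(S)\le k$ for every $S$. Hence $\dim(\mathcal P)\le k$ by Lemma 1. Present the copies one after another, each in the order given by Lemma 2. By independence,
$$B_m(\mathbf x)\ge s\cdot\frac k{sK}\cdot\frac{K'}4\ln n\log n .$$
Since $\ln n/\ln\alpha\to1$, this gives the last inequality of Equation (5) for large $\alpha$. The others are Equation (2). ∎

Theorems 1 and 2 determine all three extremal quantities. Taking suprema over all priors of dimension at most $k$ and all sequences, we have, uniformly in $k\ge1$ as $m/k\to\infty$,
$$\sup H_m\ \sim\ 2\sup G_m\ \sim\ 2\sup B_m\ \sim\ \frac k2\ln\frac mk\log\frac mk . \tag{6}$$
Thus replacing the VC dimension by the dimension of the prior multiplies Sauer's bound by $\frac12\ln(m/k)$ asymptotically.

## 7 A single prior for all sample sizes

Theorem 2 leaves open the possibility that each fixed prior of finite dimension has $O(\log m)$ mistakes, with a constant depending on the prior. We now rule this out. A disjoint union of infinitely many blocks does not serve, because an instance distribution could make many of them hard together. Instead, we hide each block beneath a random instance of the previous one. A sample that is likely to reach a block must then be dense enough to make the previous block easy.

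**Theorem 3** *For every $k\ge1$ and $\epsilon>0$, there are a prior $\mathcal P$ on concepts over a countable instance space, with $\dim(\mathcal P)\le k$, and an infinite sequence $\mathbf x$ such that*
$$\liminf_{m\to\infty}\frac{B_m(\mathbf x)}{\ln m\log m}>0,\qquad \limsup_{m\to\infty}\frac{B_m(\mathbf x)}{\ln m\log m}\ge(1-\epsilon)\frac k4 . \tag{7}$$

**Proof:** Fix a large $a$. Let $n_{l+1}=n_l^{8a}$, and let $W^l,Y^l,\mathcal P_l,\Lambda_l$ be given by Lemma 2 for $n=n_l$. Choose $n_1$ so large that the lemma applies, $|W^l|+1\le n_l^2$ for every $l$, and
$$\sum_l\big(3n_l^{-1}+4n_l^{-2}\big)\le1,\qquad \sum_l n_l^{-1/(2a)}\le\frac1a .$$

*The prior.* An instance is a tuple $z=(z_1,\ldots,z_i)$ with $i\ge1$, $z_l\in Y^l$ for $l<i$, and $z_i\in W^i$. We write $z_{<l}$ and $z_{\le l}$ for its prefixes. Independently for every $l$, draw $f_l$ from $\mathcal P_l$ and $u_l$ uniformly from $Y^l$. The target is
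$$f(z)=\max_{1\le l\le i}\ \mathbf 1[z_{<l}=u_{<l}]\,f_l(z_l). \tag{8}$$
If a tuple $\sigma$ is not a prefix of $u=(u_1,u_2,\ldots)$, then $f$ is constant on the instances that have $\sigma$ as a prefix.

*The rule.* Fix a finite set $S$. Let $S[\sigma]$ consist of its members that have $\sigma$ as a prefix, including $\sigma$ itself if present. For $\sigma$ of length $l-1$, put
$$S_\sigma=\{x\in W^l:S[\sigma,x]\ne\emptyset\},$$
and *mark* each $x\in S_\sigma$ with the smallest label in $S[\sigma,x]$. We guess 1 at $z\in S$ exactly when, for some $l$, one of the following holds.

- (a) $S[z_{\le l}]\setminus\{z\}$ is nonempty and all its labels are 1.
- (b) $S[z_{\le l}]=\{z\}$, and the best cautious rule for $\mathcal P_l$ on $S_{z_{<l}}$ guesses 1 at $z_l$ when given the marks of the other points.

This rule does not use the label of $z$, and it is cautious.

*Counting errors.* Put $T_l=S_{u_{<l}}$, and fix an ordering of $S$. Call $l$ *disturbed* if one of the first two members of $S[u_{\le l}]$ (or its only member) is made positive by a term of Equation (8) with index greater than $l$. By part 3 of Lemma 2, this has probability at most
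$$2\sum_{l'>l}n_{l'}^{-1/(2a)}\le4n_l^{-4}.$$

Suppose that $f_{l'}(u_{l'})=0$ for all $l'<l$ and that $l$ is not disturbed. Then the marks on $T_l$ equal the values of $f_l$. This is immediate for $x\ne u_l$, and for $x=u_l$ when $f_l(u_l)=1$. In the remaining case, the first member of $S[u_{\le l}]$ is negative, so the mark is 0.

There are three kinds of error to consider.

First, suppose that $f(z)=1$ and we guess 0. Let $l$ be the first nonzero term of Equation (8). Then $z_{<l}=u_{<l}$, and $f_{l'}(u_{l'})=0$ for $l'<l$. All of $S[z_{\le l}]$ is positive, so the failure of (a) gives $S[z_{\le l}]=\{z\}$. Since (b) also fails, either $l$ is disturbed or the rule for $T_l$ errs on $f_l$ at $z_l$.

Second, suppose that $f(z)=0$ and (b) holds at $l$. Then $z_{<l}=u_{<l}$, since otherwise all the marks would be 0 and a cautious rule would guess 0. It follows that $f_{l'}(u_{l'})=0$ for $l'<l$ and that $f_l(z_l)=0$. Again, either $l$ is disturbed or the rule for $T_l$ errs on $f_l$ at $z_l$. In both of these cases $z$ is the only member of $S[u_{<l},z_l]$, so each pair $(l,z_l)$ accounts for at most one error.

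Third, suppose that $f(z)=0$ and (a) holds at $l$. Then $f$ is not constant on $S[z_{\le l}]$, so $z_{\le l}=u_{\le l}$. The point $z$ is the only negative member of this set, and the others are made positive by later terms. Thus $l$ is disturbed, and there is at most one such $z$ for each $l$.

Since $T_l$ is independent of $f_l$, we conclude that
$$\Lambda(S)\le\sum_l\Big(\mathbf E\,\Lambda_l(T_l)+4n_l^{-4}(|W^l|+1)\Big).$$

Call $l$ *sparse* if $T_l\ne\emptyset$ and $|T_l\cap Y^l|<n_l/a$. If $u_l\notin T_l$, all later sets $T_{l'}$ are empty. Conditional on $u_{<l}$, a sparse index is therefore followed by another with probability at most $1/a$. The expected number of sparse indices is at most $a/(a-1)$. Apply part 1 of Lemma 2 to the sparse indices and part 2 to the other indices with $T_l\neq\emptyset$. This gives
$$\Lambda(S)\le K'':=\frac{a}{a-1}K+1. \tag{9}$$

*The sequence.* List the instances in order of length. Among those of length $l$, take each prefix $\sigma\in Y^1\times\cdots\times Y^{l-1}$ in turn, and list the tuples $(\sigma,x)$ in the order of $W^l$ given by Lemma 2. Since $n_1\cdots n_{l-1}\le n_l^{1/(8a-1)}$, the number $m_l$ of instances of length at most $l$ satisfies $m_l\le n_l^{1+1/a}$ for large $l$.

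Tell the learner $u$ and $f_1,\ldots,f_{l-1}$. With probability at least $1-1/a$, we have $f_{l'}(u_{l'})=0$ for all $l'<l$. The labels of the tuples $(u_{<l},x)$ are then the values $f_l(x)$, and all earlier labels are determined by the side information. Hence
$$B_{m_l}(\mathbf x)\ge\Big(1-\frac1a\Big)\frac{K'}4\ln n_l\log n_l .$$

Take $a$ large enough that $K''\ge k$, and dilute the whole prior by $k/K''$. Its dimension is now at most $k$, by Equation (9) and Lemma 1. The upper limit in Equation (7) is at least
$$\frac k4\cdot\frac{K'}{K''}\cdot\frac{1-1/a}{(1+1/a)^2},$$
which exceeds $(1-\epsilon)k/4$ for large $a$. For large $l$ and $m_l\le m<m_{l+1}$, we have $B_m\ge B_{m_l}$ and $\log m\le16a\log n_l$. The lower limit is therefore positive. ∎

For this prior, independent instances from any distribution cause at most $k(1+\ln m)$ expected mistakes, while one fixed sequence causes order $\log^2m$.

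The example also lies beyond the reach of the effective VC dimension. If $\mathcal P=\sum_i\alpha_i\mathcal P_i$, with $\mathcal P_i$ on a class of VC dimension $d_i\ge1$, then [10, Section 11] gives
$$H_m(\mathbf x)\le\sum_i\alpha_i\log\frac1{\alpha_i}+\log(m+1)\sum_i\alpha_id_i .$$
By Equations (2) and (7), our prior has no such decomposition with both sums finite.

## 8 Logarithmic entropy does not imply finite dimension

For a concept class, polynomial growth implies finite VC dimension, and hence an $O(1/m)$ learning curve. This is how the logarithm in Equation (3) is removed in [10]. For priors, neither the logarithm nor the constant can be improved.

**Theorem 4** *There are a prior $\mathcal P$ and an instance distribution $\mathcal D$ such that $\sup_{\mathbf x}H_m(\mathbf x)\le(1+o(1))\log m$ and*
$$\limsup_{m\to\infty}\frac{m\,b_m(\mathcal D)}{\log m}=\frac12 .$$

**Proof:** Put $t_i=i!$ and $s_i=it_i$. The $i$th component of the instance space consists of the triples $(i,y,v)$ with $y\in\{0,1\}^{t_i}$ and $v\in\{0,1\}^{s_i}$. Independently for each $i$, make the component *active* with probability $1/i$, and draw uniform vectors $y_i\in\{0,1\}^{t_i}$ and $c_i\in\{0,1\}^{s_i}$. The label of $(i,y,v)$ is the inner product $v\cdot c_i$ modulo 2 if the component is active and $y=y_i$. Otherwise it is 0.

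The labels of any $m$ instances in component $i$ have entropy at most
$$\min\Big(1+\frac{t_i+s_i}{i},\ \ m(t_i+2)2^{-t_i}\Big).$$
The second bound holds because each label is 1 with probability at most $2^{-t_i}$. Let $I$ be the largest index with $t_I\le\log m+2\log\log m$. The first bound, summed over $i\le I$, is $(1+o(1))t_I$. The second, summed over $i>I$, is $o(1)$. This proves the entropy bound, and Equation (3) shows that the upper limit is at most $1/2$.

Let $\mathcal D$ choose component $i$ with probability $2^{-i}$ and then choose $(y,v)$ uniformly. Take $m=2^{i+t_i}(s_i-t_i)$, and tell the learner everything except $c_i$. Call an instance *relevant* if it has the form $(i,y_i,v)$.

The number of relevant instances among the first $m-1$ has mean at most $s_i-t_i$ and variance at most $s_i$. By Chebyshev's inequality, it is at most $s_i-t_i/2$ with probability $1-o(1)$ as $i\to\infty$. In that case, a new relevant vector lies outside the span of the earlier ones with probability at least $1-2^{-t_i/2}$. If the component is active, its label is then a fair coin. Therefore
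$$m\,b_m(\mathcal D)\ge(1-o(1))\,m\cdot\frac1i\cdot2^{-i-t_i}\cdot\frac12=(1-o(1))\frac{t_i}2 .$$
Since $\log m=(1+o(1))t_i$, the result follows. ∎

## 9 Conclusions and future research

For concept classes, a distribution-free $O(1/m)$ learning curve and a logarithmic entropy bound are equivalent. For priors, neither implies the other. Passing in either direction costs one logarithmic factor, and the elementary information-theoretic inequalities give the exact leading constant. Several questions remain.

**One prior with the optimal constant.** Theorem 3 has the right order at every large $m$, but approaches the optimal constant only along a subsequence. We do not know whether one prior can approach it at every large $m$.

**Explicit priors.** Lemma 2 is proved by random coding. An algebraic construction would be of interest, especially one with an efficient Bayes algorithm.

**Conditions for a single logarithm.** It would be useful to find natural assumptions on a prior, weaker than finite effective VC dimension, under which finite dimension does imply $O(\log m)$ mistakes.

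## Appendix

This appendix proves Lemma 2. Throughout, $a\ge10$ is fixed, $r=a^2$, and asymptotic notation refers to $n\to\infty$.

*Parameters.* Define densities
$$q_j=n^{-1/a}(1-1/a)^{j-1},\qquad 1\le j\le L,$$
where $L$ is the last index for which $q_L\ge n^{-1+1/a}$. Since $1/a\le\ln\frac a{a-1}\le1/(a-1)$, we have $(a-3)\ln n\le L\le a\ln n+1$. Also $\sum_{i\ge j}q_i\le aq_j$. Put
$$\pi=1-aq_1,\qquad \kappa=\lceil6\log n\rceil,\qquad \ell_j=\lfloor r\log(1/q_j)-3\log n\rfloor-\kappa .$$
Take $n$ large enough that $\pi\ge3/4$, $L\ge2a$, and every $\ell_j\ge1$. The last condition is possible because $r\log(1/q_j)\ge a\log n$.

*Instances.* Let $p_0=0$ and $p_j=\ell_1+\cdots+\ell_j$. The set $W$ is the disjoint union of *phases* $W_1,\ldots,W_{p_L}$, each of size $n$. Phase $p$ *belongs to level $j$* if $p_{j-1}<p\le p_j$. Let $Y$ be the last phase. Since $p_L=O(\log^2n)$, we have $N:=|W|\le n\log^3n$ for large $n$.

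*The code.* A *word of level $j$* is a string of $\kappa+\ell_j$ bits. In a phase $p>p_{j-1}$, only its first
$$\lambda(j,p)=\kappa+\min(p-p_{j-1},\ell_j)$$
bits are used. For every $j$, every $p>p_{j-1}$ and every string $v$ of length $\lambda(j,p)$, choose a set $R(j,p,v)\subseteq W_p$ by including each point with probability $q_j$. All these choices are independent, and together they form the *code*. For a word $c$ of level $j$, put
$$R_j(c)=\bigcup_{p>p_{j-1}}R\big(j,p,c_{\le\lambda(j,p)}\big).$$

*The prior.* Given the code, draw independent uniform words $c_1,\ldots,c_L$, one for each level. The target is the indicator of $\bigcup_jR_j(c_j)$. We call the sets $R_j(c_j)$ the *true sets*.

We first bound $\Lambda(S)$ on average over the code, and then show that one code works for every $S$.

**Lemma 3** *Uniformly over $S\subseteq W$, the expectation over the code satisfies*
$$\mathbf E\,\Lambda(S)\le(1+o(1))(a+1)r.$$
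*For large $n$, if $|S\cap Y|\ge n/a$, then $\mathbf E\,\Lambda(S)\le2/n$.*

**Proof:** We describe a cautious rule. Let $x\in S$ lie in phase $p$, and let this phase belong to level $J$. For $j\le J$, let $T_j$ consist of the points of $S\setminus\{x\}$ whose phase is at least $\min(p,p_j)$. Thus $T_1\supseteq\cdots\supseteq T_J$.

Start with $E_0=\emptyset$, and process $j=1,\ldots,J$ in order. A word $c$ of level $j$ *passes* if $R_j(c)\cap T_j$ contains no negative example and contains at least $r$ points outside $E_{j-1}$. Form $E_j$ by adding $R_j(c)$ to $E_{j-1}$ for every word that passes. Guess 1 exactly when $x\in E_J$. No word passes if there are no positive examples, so the rule is cautious.

Fix the words $c_1,\ldots,c_L$. All probabilities below are over the code. Let $E_j^*$ be the sets obtained when only the word $c_j$ is tested at level $j$. These depend only on the true sets.

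Call a word of level $j$ *false* if it differs from $c_j$ within the first $\lambda(j,p)$ bits. For $j<J$, this includes every word other than $c_j$. Let $\mathcal A$ be the event that, for some $j\le J$, a false word passes the test with $E_{j-1}^*$ in place of $E_{j-1}$.

*False words rarely pass.* Fix $j$ and a false word $c$. In every phase that meets $T_j$, the words $c$ and $c_j$ use different prefixes. Hence $R_j(c)\cap T_j$ is a random subset of density $q_j$, independent of the true sets.

Let $U$ count the positive points of $T_j\setminus E_{j-1}^*$, and let $Z$ count the negative points of $T_j$. Given the true sets, $c$ passes with probability at most
$$\binom Ur q_j^r(1-q_j)^Z.$$

Let $V$ count the points of $T_j$ covered by true sets of levels $j,\ldots,L$. We claim that $U\le rL+V$. Indeed, suppose a point counted by $U$ belongs to $R_i(c_i)$ for some $i<j$. Then $c_i$ failed its test, and the point belongs to $(R_i(c_i)\cap T_i)\setminus E^*_{i-1}$, which has fewer than $r$ members. It follows that
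$$\binom Ur\le L^r(1+1/L)^U\le(eL)^r(1+1/L)^V .$$

The points of $T_j$ contribute independently to $(V,Z)$. Each is counted by $V$ with probability at most $aq_j$, by $Z$ with probability at least $\pi$, and never by both. Therefore
$$\mathbf E\big[(1+1/L)^V(1-q_j)^Z\big]\le\big(1+aq_j/L-\pi q_j\big)^{|T_j|}\le1 .$$
So $c$ passes with probability at most $(eLq_j)^r$. There are $2^{\kappa+\ell_j}\le n^{-3}q_j^{-r}$ words of level $j$, which gives
$$\Pr[\mathcal A]\le L(eL)^rn^{-3}. \tag{10}$$
Summed over all $x\in S$, this is at most $1/n$ for large $n$.

*The remaining errors.* Suppose $\mathcal A$ does not occur. By induction, $E_j=E^*_j$ for $j<J$, and $E_J\supseteq E^*_J$. A word of level $J$ that is not false gives the same subset of $W_p$ as $c_J$. Thus a guess of 1 is correct.

Levels beyond $J$ have no points in $W_p$. An error therefore requires that, for some $j\le J$, the point $x$ lies in $R_j(c_j)$ and $c_j$ fails its test. In that case fewer than $r$ points of $T_j$ belong to $R_j(c_j)$ and to no earlier true set. Each point of $T_j$ has this property with probability at least $\pi q_j$, independently of the other points and of $x$.

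Let $\phi(t,q)$ be the probability of fewer than $r$ successes in $t$ independent trials with success probability $q$. We have shown that
$$\Pr[\text{error at }x]\le\Pr[\mathcal A]+\sum_{j\le J}q_j\,\phi(|T_j|,\pi q_j). \tag{11}$$
We now sum over $x$, treating the terms with $j<J$ and $j=J$ separately.

*Terms with $j<J$.* Put $g(\mu)=e^{-\mu}\sum_{i<r}\mu^i/i!$. This function is decreasing, and $\int_0^\infty g=r$. For $i<r$ we have
$$\binom{t-1}iq^i(1-q)^{t-1-i}\le e^{qr}e^{-tq}\frac{(tq)^i}{i!},$$
and hence
$$\phi(t-1,q)\le e^{qr}g(tq). \tag{12}$$

Let $t_j$ count the points of $S$ whose phase is at least $p_j$. At most $t_j$ points $x$ have $J>j$, and for each of them $|T_j|=t_j-1$. Put $\mu_j=\pi t_jq_j$ and $\mu_{L+1}=0$. Since $t_j$ is nonincreasing, $\mu_{j+1}\le(1-1/a)\mu_j$, and so $\mu_j\le a(\mu_j-\mu_{j+1})$. These terms therefore total at most
$$\frac{e^{q_1r}}\pi\sum_j\mu_jg(\mu_j)\le\frac{ae^{q_1r}}\pi\sum_j\int_{\mu_{j+1}}^{\mu_j}g(\mu)\,d\mu\le\frac{e^{q_1r}}\pi\,ar . \tag{13}$$

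*Terms with $j=J$.* List $S$ as $z_1,z_2,\ldots$ in nonincreasing order of phase. Let $\rho_i$ be the value of $\pi q_J$ for $x=z_i$. Then $\rho_1\le\rho_2\le\cdots$, and $|T_J|\ge i-1$ for $x=z_i$.

Consider independent trials with success probabilities $\rho_1,\rho_2,\ldots$. By monotonicity, $\phi(i-1,\rho_i)$ is at most the probability of fewer than $r$ successes before trial $i$. Thus $\rho_i\phi(i-1,\rho_i)$ is at most the probability that trial $i$ is one of the first $r$ successes. These terms total at most
$$\frac1\pi\sum_i\rho_i\,\phi(i-1,\rho_i)\le\frac r\pi . \tag{14}$$

Since $q_1\to0$ and $\pi\to1$, Equations (10), (11), (13) and (14) give the first assertion.

For the second, note that every $T_j$ contains $(S\cap Y)\setminus\{x\}$. If $|S\cap Y|\ge n/a$, Equation (12) bounds each term of the sum in Equation (11) by $e^{q_1r}g(\pi n^{1/a}/a)$. This is smaller than every fixed negative power of $n$, and there are at most $NL$ terms in all. ∎

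**Lemma 4** *With probability $1-o(1)$ over the code, $\Lambda(S)\le\mathbf E\,\Lambda(S)+1/n$ holds for every $S\subseteq W$.*

**Proof:** We use McDiarmid's inequality [14]. It states that if changing the $i$th of several independent variables changes a function by at most $d_i$, then the function exceeds its mean by $t$ with probability at most $\exp(-2t^2/\sum_id_i^2)$.

Fix $S$, and regard $\Lambda(S)$ as a function of the sets $R(j,p,v)$. Changing one such set affects the target only when $v$ is a prefix of $c_j$, which has probability $2^{-\lambda(j,p)}$. The expected number of errors of each fixed cautious rule changes by at most $N2^{-\lambda(j,p)}$, and hence so does their minimum $\Lambda(S)$. The sum of the squares of these bounds is at most
$$\sum_{j,p}2^{\lambda(j,p)}N^22^{-2\lambda(j,p)}\le Lp_LN^22^{-\kappa}=n^{-4+o(1)} .$$
A deviation of $1/n$ therefore has probability at most $\exp(-n^{2-o(1)})$. There are only $2^N=\exp(n^{1+o(1)})$ sets $S$. ∎

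**Lemma 5** *With probability $1-o(1)$ over the code, the Bayes algorithm makes at least $(p_L-1)/2$ expected mistakes when $W$ is presented in increasing order of phase.*

**Proof:** Let phase $p$ belong to level $j$, and let $\xi_p$ be bit number $\lambda(j,p)$ of $c_j$. The labels of earlier phases do not depend on $\xi_p$. For a fixed code, let $\delta_p$ be the probability, over all the other bits of the words, that the two values of $\xi_p$ give the same labeling of $W_p$.

Tell the learner all these other bits. If the two labelings differ, then at the first instance where they differ, the learner errs with probability $1/2$. The Bayes algorithm thus makes at least $(1-\delta_p)/2$ expected mistakes in phase $p$.

Now fix the other bits and let the code be random. The two values of $\xi_p$ select independent subsets of $W_p$ of density $q_j$. Each point of $W_p$ independently distinguishes the two labelings with probability at least $2q_j(1-q_j)\pi\ge q_j$. Hence
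$$\mathbf E\,\delta_p\le(1-q_j)^n\le\exp(-n^{1/a}).$$
By Markov's inequality, $\sum_p\delta_p\le1$ with probability $1-o(1)$. ∎

**Proof of Lemma 2:** For large $n$, choose a code that satisfies the conclusions of Lemmas 4 and 5. Parts 1 and 2 follow from Lemma 3. Part 3 follows from
$$\Pr[f(x)=1]=\Lambda(\{x\})\le\sum_jq_j+\frac1n\le an^{-1/a}+\frac1n\le n^{-1/(2a)}.$$

For part 4, the numbers $\log(1/q_j)$ form an arithmetic progression, and $q_1q_L\le2/n$. Their sum is therefore at least $L(\log n-1)/2$. Since $\ell_j\ge r\log(1/q_j)-9\log n-2$, we obtain for large $n$
$$p_L-1\ \ge\ L\Big(\frac r2-10\Big)\log n\ \ge\ \frac12(a-3)(r-20)\ln n\log n\ =\ \frac{K'}2\ln n\log n .$$
Lemma 5 now gives part 4. ∎
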